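# Learning via a Slowly Growing Number of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee proved that a learner allowed $k+1$ boolean queries about a computable function is stronger than one allowed $k$, in every query language. We let the number of queries grow with the least index $n$ of the target, and locate the end of this hierarchy up to a lower order term. Let $\beta$ be the inverse of the busy beaver function for machines with a halting oracle.

Suppose that $G$ is nondecreasing and $\beta-G$ is unbounded above. Then $G(n)+1$ queries in the language with no extra symbols learn a class that cannot be learned with $G(n)$ queries in any language, even behaviorally with boundedly many errors.

For computable nondecreasing $g$, all computable functions can be learned with $g(\beta(n))+O(1)$ queries in some language if and only if $\sum_k 2^{k-g(k)}$ converges. In that case the language $[+,\times]$ suffices.

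Queries that do not mention the target cost far more. In an optimal numbering, $(1+o(1))\log n$ of them are necessary and sufficient for learning all computable functions.

## 1 Introduction

In Gold's model [Gol67], a machine reads the values of a computable function $f$ and outputs programs. It $EX$-learns $f$ if its outputs converge to a program for $f$. It $BC^a$-learns $f$ if almost all of its outputs compute $f$ with at most $a$ errors [CS83]. Gasarch and Smith [GS92] added a teacher, who answers questions about $f$ written in a logical language $L$.

Lee [Lee] made the number of questions a resource. His type $Q\mathcal I(L)\langle k\rangle$ consists of the classes that can be learned under the criterion $\mathcal I$ from the data and $k$ queries in $L$. For $EX$, $BC$ and their variants with errors, he showed that this type grows strictly with $k$. For $EX$ and $BC$, he also showed that a richer language cannot make up for one missing query.

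A constant bound is a severe restriction, since one expects complicated functions to need more questions. We allow $G(n)$ queries on a function with least index $n$, and ask how far Lee's results extend. The answers involve the inverse $\beta$ of the busy beaver function relative to the halting set. This function tends to infinity more slowly than every nondecreasing unbounded function that is computable in the limit.

- *Up to what rate does one more query help?* It helps, in every language, at every nondecreasing rate $G$ for which $\beta-G$ is unbounded above (Theorem 3.4). The function $G$ need not be computable. The hypothesis is nearly optimal: in $[+,\times]$, everything can be learned with $\beta+2\log\beta+O(1)$ queries (Corollary 3.8).

- *How many queries does it take to learn every computable function?* A nondecreasing bound must be at least $\beta(n)-O(1)$ for all $n$ (Corollary 3.6). Among the bounds $g(\beta(n))+O(1)$ with $g$ computable and nondecreasing, the sufficient ones are exactly those with $\sum_k2^{k-g(k)}<\infty$ (Theorem 3.7). For example, $\beta+\log\beta+O(1)$ queries are too few in every language.

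- *Does it matter whether the questions are about the target?* This distinction is raised in [Lee, Section 5]. In an optimal numbering, learning all computable functions takes $(1+o(1))\log n$ queries that do not mention the target. The lower bound holds for $\{0,1\}$-valued functions, even if existential queries and $[Succ,<]^2$ queries about the target are also allowed (Theorems 4.2 and 4.3).

The closest earlier work concerns advice. Freivalds and Wiehagen [FW79] showed that an upper bound on the least index suffices for learning. Freivalds and Zeugmann [FZ11] showed that the length of the advice can grow as slowly as any given computable nondecreasing unbounded function. Jain, Stephan and Zeugmann [JSZ21] study the same measure for formal languages. Our upper bound in Theorem 3.7 uses the idea of [FZ11] with a better code.

Smith's team hierarchy [Smi82] implies that constant advice is not enough. We know of no earlier determination of the rate, and of no query hierarchy in this model for nonconstant bounds. Our diagonalization descends from [CS83, Smi82], and the idea of describing the range of $f$ by queries and using binary search is Lee's. Convergence criteria like ours occur in unbounded search [BY76] and in Andreev's comparison of busy beaver functions [And16]. Earlier work on oracles is discussed in Section 4.

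## 2 Notation and Basic Definitions

Standard facts of computability theory can be found in [Rog67]. Fix an acceptable numbering $\{\varphi_e\}$, and let $K$ be the halting set. **COMP** is the class of total computable functions on $\mathbb N$, and $\mathbf{COMP}_{0,1}$ is its $\{0,1\}$-valued part. The least index of $f$ is $\mu(f)$, and $f[n]$ is the string $(f(0),\dots,f(n-1))$. Logarithms are to base 2. Constants in $O(1)$ may depend on the learner and the numbering.

### 2.1 Query Languages and Inference Models

As in [GS92, Lee], a query is a sentence built from equality, numerals, a symbol $\mathcal F$ for the target, and the extra symbols that name the language. Thus $[\emptyset]$ has no extra symbols and is contained in every query language. The language $[Succ,<]^2$ also has set quantifiers. The lower bounds of Section 3 use nothing about the language except that each answer is one bit.

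A *query inference machine* (QIM) works in steps $n=0,1,\dots$. At step $n$ it applies a total computable rule to $f[n]$ and the answers received so far. The rule gives a conjecture and at most one query, which is answered before the next step. Any learner can be slowed down to this form. The *answer string* of $M$ on $f$ is the sequence of all answers that $M$ receives.

Our lower bounds hold for a generous criterion. We say that $M$ *$BC^{<\omega}$-learns* $f$ if there is a number $a$, which may depend on $f$, such that almost all conjectures of $M$ compute $f$ with at most $a$ errors. An undefined value counts as an error. Success under $EX$, $EX^a$, $BC$ or $BC^a$ implies success under $BC^{<\omega}$. The bound $a$ cannot be dropped: by a theorem of Harrington (see [CS83]), no queries are needed if each conjecture may have any finite number of errors.

**Definition 2.1** Let $G:\mathbb N\to\mathbb N$. A class $\mathcal C\subseteq\mathbf{COMP}$ is in $Q\mathcal I(L)\langle G\rangle$ if some QIM $\mathcal I$-learns every $f\in\mathcal C$ with at most $G(\mu(f))$ queries in $L$.

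For constant $G$ this is Lee's type.

For a binary string $w$, let $M_w$ be the passive machine that simulates $M$, answering the first $|w|$ queries with the bits of $w$ and all later ones with 0. Write $M_w(\sigma)$ for its conjecture at step $|\sigma|$ on the data $\sigma$. Write $q_w(\sigma)$ for the number of queries asked up to and including that step. Both are computable from $w$ and $\sigma$, and $q_w$ does not decrease when $\sigma$ is extended.

If $w$ is the answer string of $M$ on $f$, then $M_w$ reproduces the true run on $f$. In particular, $q_w(f[n])\le|w|$, with equality for all large $n$.

### 2.2 The Inverse Busy Beaver Function

**Definition 2.2** Let $\psi_0,\psi_1,\dots$ be a standard list of the partial $K$-computable functions from binary strings to $\mathbb N$. Put $U(0^e1x)=\psi_e(x)$ and $U(0^e)=0$. Define
$$B(k)=\max\{U(x): |x|\le k,\ U(x)\text{ defined}\},\qquad \beta(n)=\min\{k:B(k)\ge n\}.$$

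Both functions are nondecreasing and unbounded.

**Fact 2.3**

a) For every partial $K$-computable $\psi$ there is a $c$ such that $\psi(x)\le B(|x|+c)$ whenever $\psi(x)$ is defined.

b) If $h$ is $K$-computable, nondecreasing and unbounded, then $\beta(n)\le\log(h(n)+1)+O(1)$.

**Proof:** For a), take $c=e+1$, where $\psi=\psi_e$. For b), apply a) to the function that sends the binary expansion of $i$ to the least $m$ with $h(m)>i$. Its value at $i=h(n)$ exceeds $n$. ■

## 3 Main Results

We begin with the diagonalization used in both main theorems. Fix a QIM $M$.

**Definition 3.1** A *condition* is a pair $p=(\sigma,Y)$, where $\sigma$ is a finite string of numbers and $Y$ is either $\{0,1\}$ or a cofinite set, given by listing its complement.

a) A *$p$-string* is an extension of $\sigma$ by zero or more values from $Y$.

b) A condition $(\sigma',Y')$ *refines* $p$ if $\sigma'$ is a $p$-string and $Y'\subseteq Y$.

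c) The condition $p$ *freezes* a binary string $w$ if there is an $s$ such that, for every $p$-string $\tau$, we have $q_w(\tau)=|w|$ and $\varphi_{M_w(\tau)}$ converges on at most $s$ arguments $x\ge|\tau|$.

**Fact 3.2**

a) If $p$ freezes $w$, then so does every refinement of $p$.

b) The relation "$p$ freezes $w$" is enumerable relative to $K$.

c) The strings frozen by one condition form a prefix-free set.

**Proof:** If $p'$ refines $p$, then every $p'$-string is a $p$-string. This gives a). The definition of freezing is $\Sigma_2$, which gives b).

For c), suppose that $(\sigma,Y)$ freezes $w'$ and that $w$ is a proper prefix of $w'$. The simulations $M_w$ and $M_{w'}$ agree until query number $|w|+1$ has been asked. Since $q_{w'}(\sigma)=|w'|>|w|$, we get $q_w(\sigma)>|w|$. So $w$ is not frozen. ■

**Lemma 3.3** From a condition $p=(\sigma,Y)$ and a finite set $W$ of binary strings, one can compute a program $D(p,W)$ with the following property. Suppose that no refinement of $p$ of the form $(\rho,Y)$ freezes a member of $W$. Then:

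a) The function $f=\varphi_{D(p,W)}$ is total and extends $\sigma$, and its values beyond $\sigma$ are exactly the elements of $Y$.

b) If $M$ $BC^{<\omega}$-learns $f$ with a finite answer string $w$, then $w\notin W$ and $p$ does not freeze $w$.

**Proof:** The program builds a growing $p$-string $\rho$. On input $x$, it outputs $\rho(x)$ as soon as this is defined.

**Program $D(p,W)$:**

**Initialization.** Set $\rho=\sigma$.

**Stage $s$** ($s=0,1,\dots$):

1. Treat each $w\in W$ in turn. If $q_w(\rho)\ne|w|$, do nothing. Otherwise search for a $p$-string $\tau\supseteq\rho$ with one of the following properties.
   - (i) $q_w(\tau)>|w|$. In this case set $\rho=\tau$.
   - (ii) $\varphi_{M_w(\tau)}$ converges on $s+1$ arguments $x\ge|\tau|$. In this case let $\rho$ be a $p$-string that extends $\tau$ and disagrees with $\varphi_{M_w(\tau)}$ on these arguments. This is possible because $|Y|\ge2$.
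2. Append to $\rho$ all elements of $Y$ that are at most $s+\min Y$.

**End of Program**

If a search for $w$ never ends, then the current $(\rho,Y)$ freezes $w$. So under the hypothesis every stage ends, and step 2 gives a).

Now suppose that $M$ learns $f$ with answer string $w$, and that from step $n_0$ on its conjectures have at most $a$ errors. If $p$ froze $w$, all late conjectures would have finite domain, which is impossible.

Suppose that $w\in W$. Choose $s\ge\max(a,n_0)$ with $q_w(f[s])=|w|$. During stage $s$ we have $|\rho|\ge s$, so a search for $w$ is made. The string $\tau$ that it finds is an initial segment of $f$, so (i) cannot hold. By (ii), the conjecture at step $|\tau|\ge n_0$ has more than $a$ errors, a contradiction. ■

**Theorem 3.4** Let $G:\mathbb N\to\mathbb N$ be nondecreasing, with $\sup_n(\beta(n)-G(n))=\infty$. Then there is a class
$$\mathcal S_G\in QEX([\emptyset])\langle G+1\rangle$$
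that is not in $QBC^{<\omega}(L)\langle G\rangle$ for any query language $L$.

**Proof:** *Construction of $\mathcal S_G$.* Let $R(f)=\mathbb N-\mathrm{rng}(f)$, and put
$$\mathcal S=\{f\in\mathbf{COMP}: 1\le|R(f)|\le2^{f(0)}\text{ and }\varphi_{\max R(f)}=f\},$$
$$\mathcal S_G=\{f\in\mathcal S: f(0)\le G(\mu(f))+1\}.$$

*The upper bound.* For each $i$, the statement "at least $i$ numbers lie outside the range of $\mathcal F$" is a query in $[\emptyset]$. The learner reads $f(0)$ and finds $r=|R(f)|$ by binary search, using $f(0)$ such queries. From then on it outputs the $r$-th smallest number that has not appeared as a value. These outputs converge to $\max R(f)$, which is an index of $f$.

*The lower bound.* Suppose that $M$ $BC^{<\omega}$-learns every $f\in\mathcal S_G$ with at most $G(\mu(f))$ queries. We show that for some $c$,
$$G(B(J+c))\ge J\qquad\text{for all }J\ge1.\tag{1}$$

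A construction cannot evaluate $G(\mu(f))$, so it cannot tell whether its function lies in $\mathcal S_G$. We therefore build $J$ functions at once, with increasing least indices. The queries that $M$ needs on each of them will force the next one into $\mathcal S_G$.

Fix $J$. The following procedure uses the oracle $K$. For each $j=1,\dots,J$, it keeps a string $\sigma_j$, a finite set $R_j\subseteq\mathbb N$, and a set $V_j$ of binary strings of length less than $j$. They satisfy these invariants:

- $\sigma_j(0)=j$, and $R_j$ is disjoint from $\mathrm{rng}(\sigma_j)$;
- $(\sigma_j,\mathbb N-R_j)$ freezes every member of $V_j$;
- $|R_j|=|V_j|$, and hence $|R_j|\le2^j-1$.

Initially $\sigma_j=(j)$ and $R_j=V_j=\emptyset$.

**Round $t$** ($t=0,1,\dots$): Put $e_0=0$. Carry out steps 1 and 2 for $j=1,\dots,J$ in order, and then go to step 3.

1. Extend $\sigma_j$ to $\sigma'_j$, using values outside $R_j$, so that no program $e\le e_{j-1}$ computes a total extension of $\sigma'_j$. One new value per program suffices: use $K$ to see whether $\varphi_e$ converges at the next argument, and if it does, choose a different value.

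2. Let $W_j$ be the set of binary strings of length less than $j$ that are not in $V_j$. Find a number $e_j$, larger than every element of $R_j\cup\mathrm{rng}(\sigma'_j)$, such that
$$\varphi_{e_j}=\varphi_{D(p_j,W_j)},\qquad\text{where }p_j=(\sigma'_j,\ \mathbb N-(R_j\cup\{e_j\})).$$
This is possible because the recursion theorem effectively supplies infinitely many fixed points of a given total computable function.

3. Using Fact 3.2 b), search for a $j$, a string $w\in W_j$ and a $p_j$-string $\rho$ such that $(\rho,\mathbb N-(R_j\cup\{e_j\}))$ freezes $w$. If they are found, then for this $j$ only, set $\sigma_j=\rho$, add $e_j$ to $R_j$ and add $w$ to $V_j$. Go to the next round.

The new condition in step 3 refines the old one, so the invariants are preserved. Each completed round enlarges some $V_j$, and $\sum_{j\le J}(2^j-1)<2^{J+1}$. Hence there is a round $t<2^{J+1}$ whose search never ends.

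Let $f_j=\varphi_{e_j}$, with the values from that round. Lemma 3.3 applies to each pair $(p_j,W_j)$.

- By part a), $f_j$ is total and $R(f_j)=R_j\cup\{e_j\}$. So $f_j\in\mathcal S$ and $f_j(0)=j$.
- By part b), $M$ does not learn $f_j$ with an answer string in $W_j\cup V_j$. So it does not learn $f_j$ with fewer than $j$ queries.
- By step 1, $\mu(f_j)>e_{j-1}\ge\mu(f_{j-1})$ for $j\ge2$.

We claim that $G(\mu(f_j))\ge j$ for every $j\le J$. First, $G(\mu(f_j))\ge j-1$. This is trivial for $j=1$, and for $j\ge2$ it follows from the claim for $j-1$ and the monotonicity of $G$. Therefore $f_j\in\mathcal S_G$, and $M$ learns $f_j$ with at most $G(\mu(f_j))$ queries. Since $M$ needs at least $j$ queries, the claim follows. In particular, $G(e_J)\ge J$.

Write $t$ in binary with exactly $J+1$ digits. This string determines both $J$ and $t$. The map that sends it to the number $e_J$ of round $t$ is partial $K$-computable. By Fact 2.3 a), $e_J\le B(J+c)$ for a constant $c$ independent of $J$. This proves (1).

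Finally, let $\beta(n)\ge c+2$ and put $J=\beta(n)-c-1$. Then $B(J+c)<n$, so (1) gives $G(n)\ge\beta(n)-c-1$. Thus $\beta-G\le c+1$ everywhere, contrary to the hypothesis. ■

**Corollary 3.5** Let $G$ be as in Theorem 3.4, and let $\mathcal I$ be $EX$, $EX^a$, $BC$ or $BC^a$, where $a\in\mathbb N$. For all query languages $L$ and $L'$,
$$Q\mathcal I(L)\langle G+1\rangle\not\subseteq Q\mathcal I(L')\langle G\rangle.$$
In particular, $Q\mathcal I(L)\langle G\rangle\subsetneq Q\mathcal I(L)\langle G+1\rangle$.

**Proof:** The class $\mathcal S_G$ witnesses the first statement. The second is the case $L'=L$. ■

Constant $G$ gives [Lee, Corollaries 3.6–3.8]. Other admissible rates include $\lfloor\beta/2\rfloor$ and $\beta-\lfloor\log(\beta+1)\rfloor$.

**Corollary 3.6** If $G$ is nondecreasing and $\mathbf{COMP}\in QBC^{<\omega}(L)\langle G\rangle$ for some $L$, then $G(n)\ge\beta(n)-O(1)$.

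**Proof:** Otherwise Theorem 3.4 gives a subclass of **COMP** that cannot be learned within this bound. ■

The next theorem determines the overhead above $\beta$.

**Theorem 3.7** Let $g:\mathbb N\to\mathbb N$ be computable and nondecreasing. The following are equivalent.

a) $\sum_k2^{k-g(k)}<\infty$.

b) $\mathbf{COMP}\in QEX([+,\times])\langle g\circ\beta+c\rangle$ for some $c$.

c) $\mathbf{COMP}_{0,1}\in QBC^{<\omega}(L)\langle g\circ\beta+c\rangle$ for some $L$ and $c$.

**Proof:** *a) implies b).* Choose $c\in\mathbb N$ with $\sum_k2^k2^{-g(k)-c}\le1$. Order the binary strings by length and then lexicographically, and assign code words to them in this order by Kraft's construction. This gives a computable prefix-free code $x\mapsto\hat x$ with $|\hat x|=g(|x|)+c$. Since $g$ tends to infinity, the set of code words is decidable.

For $f\in\mathbf{COMP}$, let $x(f)$ be the first string $x$ such that $U(x)$ is defined and $U(x)\ge\mu(f)$. Then $|x(f)|=\beta(\mu(f))$.

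The graphs of $U$ and of the universal function are arithmetical, so they are definable from $+$ and $\times$. The condition $\varphi_e=f$ is expressed by $(\forall y)[\varphi_e(y)=\mathcal F(y)]$. Hence "bit $i$ of the code word of $x(f)$ is 1" is a query in $[+,\times]$.

The learner asks these queries in order until the answers form a code word. This takes $g(\beta(\mu(f)))+c$ queries and reveals $x(f)$. Using an enumeration of $K$, the learner then computes numbers $u_n$ that converge to $U(x(f))$.

The rest is the amalgamation argument of [FW79]. Let $I_n$ be the set of $e\le u_n$ such that no computation $\varphi_e(y)$ with $y<n$ halts within $n$ steps with a value other than $f(y)$. The learner outputs a program, depending only on the set $I_n$, that runs all members of $I_n$ in parallel and returns the first value found. The sets $I_n$ stabilize at
$$\{e\le U(x(f)):\varphi_e\subseteq f\},$$
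which contains $\mu(f)$. So the conjectures converge to a program for $f$.

*b) implies c).* This is immediate.

*c) implies a).* Adding a constant to $g$ does not affect a). So we may assume that $M$ learns each $f\in\mathbf{COMP}_{0,1}$ with at most $g(\beta(\mu(f)))$ queries. We use up the answer strings of $M$ one level at a time, as in the game in [And16, Section 3.1].

For a parameter $d$, consider the following procedure with oracle $K$. It keeps a binary string $\sigma$ and a set $V$ of strings frozen by $(\sigma,\{0,1\})$. Both are initially empty.

**Round $i$** ($i=1,2,\dots$): Let $k=\lfloor\log i\rfloor$. Let $W$ be the set of binary strings of length at most $g(k+2d)$ that are not in $V$, and put
$$e_{d,i}=D((\sigma,\{0,1\}),W).$$
Search for a binary string $\rho\supseteq\sigma$ and a string $w_i\in W$ that is frozen by $(\rho,\{0,1\})$. If they are found, set $\sigma=\rho$, add $w_i$ to $V$, and go to the next round.

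If $i$ has binary expansion $1x$, then $|x|=k$. The map $0^d1x\mapsto e_{d,i}$ is partial $K$-computable. By Fact 2.3 a), there is a $c'$ such that $e_{d,i}\le B(k+d+1+c')$ whenever round $i$ is reached. Fix $d=c'+1$. Then $\beta(e_{d,i})\le k+2d$.

Suppose that the search in round $i$ never ends. By Lemma 3.3 a), $f=\varphi_{e_{d,i}}$ belongs to $\mathbf{COMP}_{0,1}$. So $M$ learns $f$ with an answer string of length at most $g(k+2d)$. This string lies in $W$ or in $V$, contradicting Lemma 3.3 b).

Hence every round ends. The strings $w_i$ are distinct, and any finitely many of them are frozen by a single condition. By Fact 3.2 c), they form a prefix-free set. Kraft's inequality gives
$$1\ \ge\ \sum_i2^{-|w_i|}\ \ge\ \sum_k2^k\,2^{-g(k+2d)}\ =\ 2^{-2d}\sum_{k\ge2d}2^{k-g(k)}.$$
This proves a). ■

**Corollary 3.8**

a) **COMP** can be $EX$-learned with $\beta+2\log(\beta+1)+O(1)$ queries in $[+,\times]$. In no language can it be $BC^{<\omega}$-learned with $\beta+\log(\beta+1)+O(1)$ queries.

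b) If $G$ is $K$-computable, nondecreasing and unbounded, then $\mathbf{COMP}\in QEX([+,\times])\langle G\rangle$. In particular, $QEX([+,\times])\langle G\rangle=QEX([+,\times])\langle G+1\rangle$.

**Proof:** For a), apply Theorem 3.7 to $k+\lceil2\log(k+1)\rceil$ and to $k+\lceil\log(k+1)\rceil$.

For b), Fact 2.3 b) shows that the learner from a) obeys the bound $G$ on all but finitely many computable functions. A new learner stores programs for these exceptions. It outputs the first one that is consistent with the data and asks nothing. If all of them are refuted, it starts the old learner. ■

## 4 Relationships with Oracle Inference

A query that does not mention $\mathcal F$ is a query to a fixed oracle. The qualitative power of such queries is known: **COMP** can be $EX$-learned with finitely many queries to $A$ exactly when $\emptyset''\le_TA\oplus K$ (see [FGJ+94]). Stephan [Ste98] studied the combination of an oracle and a teacher. Here we count the queries.

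**Definition 4.1** Fix any set $A\subseteq\mathbb N$. A *weak query* about a $\{0,1\}$-valued function $f$ has one of the following forms.

1. Is the number $x$ in $A$?
2. Does some initial segment of $f$ belong to the computably enumerable set with index $x$?
3. Does the Büchi automaton $\mathcal A$ accept the word $f(0)f(1)\cdots$?

For suitable $A$, the first form covers all sentences without $\mathcal F$ in a given language. The second covers existential sentences of $[+,\times]$. The third covers $[Succ,<]^2$, because sentences of that language translate effectively into equivalent Büchi automata [Büc62].

We first give the upper bound, which needs no questions about the target.

**Theorem 4.2** There is a QIM that asks only $[+,\times]$ sentences without $\mathcal F$ and $EX$-learns each $f\in\mathbf{COMP}$ with at most $\ell+4\sqrt\ell+3$ queries, where $\ell=\log(\mu(f)+1)$.

**Proof:** For $m\ge1$, let $T_m$ be the tree of strings $\sigma$ such that $\sigma\subseteq\varphi_e$ for some $e<2^{m^2}$. Let $T_m^s$ be the finite subtree of those strings of length at most $s$ for which this is verified by computations of at most $s$ steps each.

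Let $b_m(s)$ be the number of leaves of $T_m^s$. This is also the largest size of an antichain in $T_m^s$. So $b_m(s)$ is nondecreasing in $s$, and it has a limit $b_m\le2^{m^2}$.

Call $s$ *final* for $m$ if $b_m(s)=b_m$. If $s$ is final, then every node of $T_m$ is comparable with a leaf of $T_m^s$, and the nodes of $T_m$ above each such leaf form a chain. A failure of either statement would give an antichain of size $b_m+1$.

To find final stages cheaply, we pack the numbers $b_m$ into one real, in the manner of Chaitin's halting probability [Cha75]:
$$\alpha=\sum_{m\ge1}b_m2^{-m^2-m}\in(0,1],\qquad \alpha_s=\sum_{1\le m\le s}b_m(s)2^{-m^2-m}.$$
The rationals $\alpha_s$ are computable and increase to $\alpha$. The learner works in phases $m=1,2,\dots$.

**Phase $m$:**

1. Let $r=m^2+m$. Continue the binary search of the earlier phases, with queries "is $\alpha>x$?", until an integer $a$ is known with $a2^{-r}<\alpha\le(a+1)2^{-r}$.
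2. Find an $s\ge m$ with $\alpha_s>a2^{-r}$. Then $\alpha-\alpha_s<2^{-r}$, so $s$ is final for $m$.
3. Read $f[s]$. If $f$ extends no leaf of $T_m^s$, go to the next phase. Otherwise let $\lambda$ be the leaf that it extends, and ask whether $T_m$ is infinite above $\lambda$. If the answer is no, go to the next phase.
4. The chain above $\lambda$ now defines a total function $h$. A program for $h$ is obtained from the enumeration of $T_m$. Output this program until the data contradict $h$, and then go to the next phase.

All the queries are arithmetical sentences without $\mathcal F$. If a phase lasts forever, its conjecture is correct. If $\mu(f)<2^{m^2}$ and phase $m$ is reached, then $f$ is an infinite path of $T_m$. In that case step 4 is reached with $h=f$, and the phase lasts forever.

So the last phase has $m\le\sqrt\ell+1$. Up to that phase, step 1 uses $m^2+m$ queries in total, and step 3 uses at most $m$. Finally, $m^2+2m\le\ell+4\sqrt\ell+3$. ■

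A matching lower bound requires a numbering that does not waste indices. The numbering is *optimal* if, for each partial computable $\theta$, there is a $c$ such that every function $x\mapsto\theta(i,x)$ has an index at most $c(i+1)$. Acceptable numberings with this property exist [Sch74].

**Theorem 4.3** Assume that the numbering is optimal, and let $A$ be any set. Let $G$ be nondecreasing. If a QIM $BC^{<\omega}$-learns each $f\in\mathbf{COMP}_{0,1}$ with at most $G(\mu(f))$ weak queries, then $G(n)\ge\log n-O(1)$.

**Proof:** A *frame* is a triple $P=(\sigma,u,v)$ of binary strings with $|u|=|v|$ and $u\ne v$. Its *nodes* are the strings in $\sigma\{u,v\}^*$, and we put $[P]=\sigma\{u,v\}^\omega$. Replacing $\sigma$ by a node shrinks $[P]$.

*Deciding an automaton query.* Given $P$ and a Büchi automaton, we can effectively shrink $P$ so that acceptance is constant on $[P]$. This is a standard argument; see [GH02] for the use of automata in query inference.

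The *profile* of a word records, for each pair of states, whether the word can lead from the first state to the second, and whether it can do so through an accepting state. There are finitely many profiles. So for large $m$ we can find distinct $u',v'\in\{u,v\}^m$ with the same profile. An accepting run on one word of $\sigma\{u',v'\}^\omega$ can be converted, block by block, into an accepting run on any other. Hence $(\sigma,u',v')$ is as required.

*The construction.* Let $M$ be the learner, and fix $k$. Start with the frame in which $\sigma$ is empty, $u=0$ and $v=1$. Search in parallel for the following events, for all binary strings $w$ with $|w|\le k$. Each event is allowed at most once for each $w$. After an event, restart the searches with the new frame.

- **First event for $w$.** A node $\tau$ is found with $q_w(\tau)>|w|$. Replace $\sigma$ by $\tau$, and let $\theta_w$ be query number $|w|+1$ of $M_w$ on $\tau$. If $\theta_w$ has the third form, shrink the frame so that its answer is constant.
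- **Second event for $w$.** The query $\theta_w$ is already defined and has the second form, and a node $\tau$ is found with an initial segment in the set that $\theta_w$ names. Replace $\sigma$ by $\tau$.

This process is computable and does not use $A$. The total number $t$ of events is less than $2^{k+2}$. Let $P=(\sigma,u,v)$ be the last frame.

If $\theta_w$ is defined, then it is query number $|w|+1$ of $M_w$ on every $f\in[P]$, and its true answer is the same for all these $f$. This is clear for the first and third forms. For the second form, the answer is yes throughout $[P]$ if the second event for $w$ occurred, and no throughout $[P]$ otherwise. If $\theta_w$ is undefined, then $M_w$ asks at most $|w|$ queries on every $f\in[P]$.

*The machine asks more than $k$ queries on every $f\in[P]$.* Start with the empty string $w$. As long as $|w|\le k$ and $\theta_w$ is defined, append the true answer to $\theta_w$. By induction, $w$ is a prefix of the answer string of $M$ on every $f\in[P]$. If $w$ reaches length $k+1$, we are done.

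Otherwise we stop at a string $w$ that is the entire answer string on every $f\in[P]$. Then the passive machine $M_w$ learns all computable members of $[P]$. For $x\in\mathbf{COMP}_{0,1}$, feed $M_w$ the word $\sigma z_0z_1\cdots$, where $z_i=u$ if $x(i)=0$ and $z_i=v$ otherwise. Convert each conjecture into a conjecture for $x$ by looking, in each block, at the first position where $u$ and $v$ differ. This does not increase the number of errors. So $\mathbf{COMP}_{0,1}$ is $BC^{<\omega}$-learnable without queries, contradicting Theorem 3.7 with $g=0$.

*The index.* The function $f=\sigma u^\omega$ lies in $[P]$. It is computable uniformly from the number $2^{k+2}+t$: recover $k$ and $t$, and run the construction until $t$ events have occurred. By optimality, $\mu(f)\le c2^k$ for a constant $c$. Thus $G(c2^k)>k$ for all $k$, and the theorem follows from the monotonicity of $G$. ■

**Corollary 4.4** Theorem 4.3 also holds when queries of the third form are replaced by arbitrary queries in $[+,<]$.

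**Proof:** We use a reduction of the kind developed in [GH02]. For $x\in\mathbf{COMP}_{0,1}$, let $\tilde x$ be the characteristic function of $\{2^i:x(i)=1\}$. Represent each number by the finite set of positions of ones in its binary expansion. Addition and order are then definable in $[Succ,<]^2$. Also, $\tilde x(y)=1$ says that the set representing $y$ is a singleton $\{i\}$ with $x(i)=1$.

So a $[+,<]$ query about $\tilde x$ translates effectively into an automaton query about $x$. Queries of the first two forms translate into queries of the same forms.

Run the given learner on $\tilde x$, and convert each conjecture $e$ into a program for $i\mapsto\varphi_e(2^i)$. By optimality, $\mu(\tilde x)\le c(\mu(x)+1)$ for a constant $c$. So we learn $x$ with at most $G(c(\mu(x)+1))$ weak queries. Theorem 4.3 gives $G(c(n+1))\ge\log n-O(1)$, and hence $G(n)\ge\log n-O(1)$. ■

Corollary 3.5 shows that, for some classes, no improvement in the language saves even one query. The class $\mathbf{COMP}_{0,1}$ behaves very differently. In an optimal numbering, passing from weak queries to all of $[+,\times]$ lowers its cost from at least $\log n-O(1)$ to at most $(1+o(1))\beta(n)$.

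## 5 Open problems

Two gaps remain, both in lower order terms.

- *The last levels of the hierarchy.* At rates such as $G=\beta$ or $G=\beta+\lfloor\log(\beta+1)\rfloor$, Theorem 3.4 does not apply, yet Theorem 3.7 shows that **COMP** cannot be learned. Does one more query still help at these rates?

- *The exact cost of oracle queries.* In an optimal numbering, Theorems 4.2 and 4.3 place the cost between $\log n-O(1)$ and $\log n+O(\sqrt{\log n})$. Do $\log n+O(\log\log n)$ queries suffice?
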